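\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Strong Conditional Regret-Capacity Theorem\\for Batch Universal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional regret-capacity theorem identifies the batch regret that every predictor must suffer on some source. We prove a strong version, which bounds from both sides the fraction of sources on which a predictor can do better. Both bounds are non-asymptotic, are expressed through conditional capacities, and hold for every class on a finite alphabet. Each is asymptotically attained by some class. For i.i.d.\ sources on $k$ symbols, the fraction on which the regret can be brought down to $\rho$ times the capacity is asymptotically $\rho^{(k-1)/2}e^{-o(k)}$. We also extend the strong converse to R\'enyi regrets of every positive order.
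\end{abstract}

\section{Introduction}

A universal predictor must serve a whole class of sources, and the price of not knowing the true one is its regret. Under logarithmic loss, the minimax regret is a channel capacity \cite{gallager}. By itself, this says only that each predictor performs badly on one source. Following Rissanen's work on parametric classes \cite{rissanen}, Merhav and Feder \cite{mf} proved much more: under a capacity-achieving prior, the sources whose regret lies $t$ nats below the capacity have probability $O(e^{-t})$. This is known as the \emph{strong} redundancy-capacity theorem.

In \emph{batch universal prediction} \cite{bg24}, a model inspired by the training of language models, the predictor sees $n$ independent batches before it is tested on a new one. Bondaschi and Gastpar \cite{bg25} showed that the minimax batch regret equals the conditional capacity $C_n=\sup_w I_w(\theta;Y\mid X^n)$ when the supremum is attained, and they proved a R\'enyi analogue. Earlier forms of the identity are due to Komaki \cite{komaki} and to Fogel and Feder \cite{ff}. The recent version in \cite[Theorem 2]{bg26} covers finite alphabets without assuming attainment, and misspecified classes are treated in \cite{vf}. These results concern the worst source.

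The Merhav--Feder bound can be carried over to batches, but it then says very little. For a regular class with $d$ parameters, $C_n$ is about $d/(2n)$. The resulting bound on the probability of the sources with regret at most $C_n/2$ is about $e^{-d/(4n)}$, which tends to one. The results of Barron and Hengartner \cite{bh} show that superefficiency is rare as $n\to\infty$, but they concern sources that stay exceptional along the sequence of sample sizes.

In this paper we prove a strong conditional regret-capacity theorem at each fixed $n$. Let $C_{n,m}$ be the conditional capacity for $m$ test batches. We show that, under a suitable prior, regret $r$ is possible only on a fraction $e^{-(C_{n,m}-mr)}$ of the sources. In the other direction, under \emph{every} prior, a predictor with slightly more than $n$ batches can nearly match the minimax regret for $n+m$ batches on a fraction of roughly $e^{-C_{n,m}}$. When the capacity decays polynomially and $nC_n$ is large compared with the logarithm of the number of possible batches, the two bounds show that the exceptional fraction is $e^{-\Theta(nC_n)}$. The exponent is thus larger by a factor of order $n$ than the one in the direct analogue of \cite{mf}. To our knowledge, no such two-sided result was available.

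We then find the leading constant of the exponent for i.i.d.\ sources on large alphabets, and we extend the converse to R\'enyi regrets. The construction of predictors borrows binning from Wyner and Ziv \cite{wz}, the matching argument of Li and Anantharam \cite{la}, and progressive mixtures \cite{yb}. It applies to arbitrary classes because of a bound on the variance of the information density in terms of the conditional capacity (Lemma~\ref{lem:var}).

\section{Batch Prediction and Exceptional Sources}

Let $\mathcal{X}$ be a finite or countable alphabet with at least two symbols. A batch is an element of $\mathcal{Y}=\mathcal{X}^{\ell}$. We consider any class $\{p_\theta:\theta\in\Theta\}$ of distributions on $\mathcal{Y}$ such that $p_\theta(y)$ is measurable in $\theta$. The symbols within a batch may be dependent. Given $\theta$, the training batches $X^n$ and the test batches $Y=Y_1,Y_2,\dots$ are i.i.d.\ with law $p_\theta$, and we also write $p_\theta$ for the product laws. Logarithms are natural, and $z_+=\max\{z,0\}$.

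The batch regret \cite{bg24} of a predictor $\hat p(y|x^n)$ is
\begin{equation}
R(\hat p,\theta)=\sum_{x^n}p_\theta(x^n)\,D\big(p_\theta\,\|\,\hat p(\cdot|x^n)\big).
\end{equation}
For a predictor $Q(y^m|x^n)$ of $m$ test batches, we define $R_m(Q,\theta)$ in the same way, with the divergence taken on $\mathcal{Y}^m$. A prior $w$ induces the mixture $p_w=\int p_\theta\,dw$ on sequences of batches, and the standard decomposition
\begin{multline}\label{eq:bayes}
\int R_m(Q,\theta)\,dw=I_w(\theta;Y^m\mid X^n)\\
+\sum_{x^n}p_w(x^n)\,D\big(p_w(\cdot|x^n)\,\|\,Q(\cdot|x^n)\big)
\end{multline}
holds. For $n\ge0$ and $m\ge1$, put
\begin{equation}
C_{n,m}\triangleq\sup_w I_w(\theta;Y^m\mid X^n),\qquad C_n\triangleq C_{n,1}.
\end{equation}
A predictor may discard a batch, so \eqref{eq:bayes} shows that $I_w(\theta;Y\mid X^n)$ is nonincreasing in $n$. The chain rule then gives
\begin{equation}\label{eq:chain}
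m\,C_{n+m-1}\le C_{n,m}\le\sum_{j=n}^{n+m-1}C_j.
\end{equation}

\begin{dfn}[Exceptional exponent]
For $0\le r<\infty$, let
\begin{equation}
E_n(r)\triangleq-\log\,\inf_w\,\sup_{\hat p}\,w\{\theta:R(\hat p,\theta)\le r\},
\end{equation}
where $\hat p$ ranges over predictors with $n$ training batches.
\end{dfn}

The prior is chosen first, so the predictor may be tailored to it. One consequence of the definition is that at least $e^{E_n(r)}$ predictors are needed if every source is to have regret at most $r$ under one of them.

\section{The Strong Conditional Regret-Capacity Theorem}

Part (a) of the following theorem recovers \cite[Theorem 1]{bg25}, without requiring an optimal prior for the identity. Parts (b) and (c) are our main result.

\begin{thm}\label{thm:main}
For every class and all $n,m\ge1$, the following hold.

(a) We have $\min_{\hat p}\sup_\theta R(\hat p,\theta)=C_n$, and $E_n(r)=0$ if and only if $r\ge C_n$. If a prior $w^*$ attains $C_n<\infty$, then every minimax predictor equals $p_{w^*}(\cdot|x^n)$ wherever $p_{w^*}(x^n)>0$.

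(b) For every $r$,
\begin{equation}\label{eq:converse}
E_n(r)\ge C_{n,m}-mr\ge m\,(C_{n+m-1}-r).
\end{equation}
If $w^*$ attains $C_{n,m}<\infty$, then every predictor satisfies $w^*\{R(\hat p,\theta)\le r\}\le e^{mr-C_{n,m}}$.

(c) Suppose that $K=|\mathcal{Y}|$ is finite, and put
\begin{equation}\label{eq:V}
V_N\triangleq(2\log K+9)(1+NC_{N-1}).
\end{equation}
Let $h\ge0$ be an integer and let $0<\eta\le1$. If
\begin{equation}\label{eq:level}
r\ge(1+\eta)\left(C_{n+m}+\frac{4}{h+1}\sqrt{\frac{V_n+V_{n+m}}{\eta}}\right),
\end{equation}
then
\begin{equation}\label{eq:direct}
E_{n+h}(r)\le(1+\eta)\,C_{n,m}+2\log\frac4\eta .
\end{equation}
\end{thm}

The proof uses three lemmas. The first applies the minimax theorem to $e^{-R_m}$, using the familiar exp-concavity of logarithmic loss. It is a conditional counterpart of the theorem in \cite{mf}.

\begin{lem}\label{lem:minimax}
We have $\min_Q\sup_\theta R_m(Q,\theta)=C_{n,m}$ and
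\begin{equation}\label{eq:moment}
\inf_w\sup_Q\int e^{-R_m(Q,\theta)}\,dw=e^{-C_{n,m}}.
\end{equation}
A prior $w^*$ that attains $C_{n,m}<\infty$ also attains this infimum, and every minimax $Q$ then equals $p_{w^*}(\cdot|x^n)$ wherever $p_{w^*}(x^n)>0$.
\end{lem}
\begin{IEEEproof}
Allow each $Q(\cdot|x^n)$ to have total mass at most one. This changes no optimal value, since assigning the missing mass cannot increase the regret. These kernels form a convex set that is compact under pointwise convergence.

Let $G(Q,\theta)=e^{-R_m(Q,\theta)}\in[0,1]$. This is the geometric mean of $Q(Y^m|X^n)/p_\theta(Y^m)$ under $p_\theta$, so it is concave in $Q$. It is also upper semicontinuous. Indeed, placing the missing mass at a point at infinity turns pointwise convergence into weak convergence, under which divergence is lower semicontinuous \cite{veh}, and Fatou's lemma handles the sum over $x^n$.

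Fan's minimax theorem \cite{fan} applies to a function that is concave and upper semicontinuous on a compact convex set, and affine in a second variable ranging over a convex set. With $w$ ranging over finitely supported priors, it gives
\begin{equation}\label{eq:fan}
\max_Q\inf_\theta G(Q,\theta)=\inf_w\max_Q\int G(Q,\theta)\,dw .
\end{equation}
The left side is $e^{-R^*}$, where $R^*$ is the minimax regret, which is therefore attained. For every prior, Jensen's inequality and \eqref{eq:bayes} give
\begin{equation}\label{eq:jensen}
\sup_Q\int G(Q,\theta)\,dw\ge e^{-I_w(\theta;Y^m\mid X^n)}\ge e^{-R^*}.
\end{equation}
Together, \eqref{eq:fan} and \eqref{eq:jensen} prove $R^*=C_{n,m}$ and \eqref{eq:moment}.

Now let $w^*$ attain $C=C_{n,m}<\infty$, and let $Q^*$ be minimax. By \eqref{eq:bayes}, $Q^*$ is the stated mixture and $G(Q^*,\theta)=e^{-C}$ for $w^*$-almost every $\theta$. Applying \eqref{eq:bayes} and concavity to $(1-t)Q^*+tQ$, we get
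\begin{equation}\label{eq:perturb}
\int\log\big((1-t)e^{-C}+t\,G(Q,\theta)\big)\,dw^*\le-C,
\end{equation}
with equality at $t=0$. Since $G$ is bounded, we may differentiate at $t=0$, which yields $\int G(Q,\theta)\,dw^*\le e^{-C}$.
\end{IEEEproof}

For part (c), imagine a helper who knows $\theta$, draws $m$ more batches, and describes them to the predictor by one of $L$ messages. Fixing the message gives an ordinary predictor, which should be good on a fraction of about $1/L$ of the sources. The next lemma makes this precise. The rank estimate \eqref{eq:rank} is a discrete form of the generalized Poisson matching lemma \cite{la}.

\begin{lem}\label{lem:bin}
Let $Q(y^m|x^n)$ be a predictor, let $L\ge1$ and $h\ge0$ be integers, and put
\begin{equation}
\imath=\log\frac{p_\theta(Y^m)}{Q(Y^m|X^n)}.
\end{equation}
Suppose that $2\,\Ex_\theta(\imath-\log L)_+\le v<\infty$ for all $\theta$ in a measurable set $S$, and let $r_1=C_{n+m}+(v+3)/(h+1)$. Then, for every prior $w$ and every $0<\eta\le1$, some predictor with $n+h$ training batches satisfies
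\begin{equation}
w\{R(\hat p,\theta)\le(1+\eta)r_1\}\ge\frac{\eta\,w(S)}{2L}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We may assume that $C_{n+m}<\infty$. Let $\hat p^*$ be a minimax predictor for $n+m$ training batches. Draw independent unit exponential variables $\xi_{u,j}$, for $u\in\mathcal{Y}^m$ and $1\le j\le L$.

For each $j$ we define a predictor $\hat p_j$ with training data $(x^n,z^h)$. List the $u$ with $Q(u|x^n)>0$ as $u_1,u_2,\dots$, in increasing order of $\xi_{u,j}/Q(u|x^n)$. This is almost surely possible, because the expected number of ratios below $t$ is at most $t$. Let $a_i=\hat p^*(\cdot|x^n,u_i)$. Choose weights $\pi_i$ that sum to one and are proportional to $1/(i(i+1))$, so that $\pi_i\ge1/(i(i+1))$. With $\mu=\sum_i\pi_i\,a_i^{\otimes(h+1)}$, set
\begin{equation}
\hat p_j(\cdot|x^n,z^h)=\frac1{h+1}\sum_{t=0}^h\mu(\cdot|z^t),
\end{equation}
where $\mu(\cdot|z^t)$ is the conditional law of the next batch. Convexity, the chain rule and $\mu\ge\pi_i a_i^{\otimes(h+1)}$ show that, for every $i$,
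\begin{multline}\label{eq:progressive}
\Ex_\theta\, D\big(p_\theta\,\|\,\hat p_j(\cdot|x^n,Z^h)\big)\\
\le D(p_\theta\|a_i)+\frac{\log2+2\log i}{h+1}.
\end{multline}

Fix $\theta\in S$. Let $(U,J)$ minimize $\xi_{u,j}/p_\theta(u)$, and let $M$ be the minimum. Then $U$ has the law of $m$ batches from $p_\theta$ and is independent of the training data. Moreover, $M$ is independent of $(U,J)$ and has mean $1/L$. Since $v<\infty$, $U$ almost surely appears in the list of $\hat p_J$. Let $\kappa$ be its position.

Condition on $(U,J,M,X^n)$. Then $\xi_{U,J}=Mp_\theta(U)$, while for $u\ne U$ the variable $\xi_{u,J}$ is $Mp_\theta(u)$ plus a unit exponential. Hence $u$ precedes $U$ with probability at most $Q(u|X^n)Mp_\theta(U)/Q(U|X^n)$. Summing over $u$ and averaging over $(J,M)$, we obtain
\begin{equation}\label{eq:rank}
\Ex[\kappa\mid U,X^n]\le1+\frac{p_\theta(U)}{L\,Q(U|X^n)}.
\end{equation}
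By Jensen's inequality,
\begin{equation}
2\,\Ex\log\kappa\le2\,\Ex_\theta\log(1+e^{\imath}/L)\le2\log2+v .
\end{equation}
Also $a_\kappa=\hat p^*(\cdot|X^n,U)$, so $\Ex D(p_\theta\|a_\kappa)\le C_{n+m}$. The pair $(J,\kappa)$ does not depend on $Z^h$, and so \eqref{eq:progressive} gives $\Ex_\xi R(\hat p_J,\theta)\le r_1$.

By Markov's inequality, with probability at least $\eta/2$ some $j$ has $R(\hat p_j,\theta)\le(1+\eta)r_1$. Integrating over $S$ gives
\begin{equation}
\Ex_\xi\sum_{j=1}^L w\{R(\hat p_j,\theta)\le(1+\eta)r_1\}\ge\frac{\eta\,w(S)}2 .
\end{equation}
Some realization of $\xi$ and some $j$ therefore give the required predictor.
\end{IEEEproof}

To take $\log L$ close to $C_{n,m}$, we need $\imath$ to concentrate. The following bound provides this for every class and every prior.

\begin{lem}\label{lem:var}
Let $K<\infty$ and $N\ge1$. For any prior $w$, the information density $\imath_N=\log\big(p_\theta(X^N)/p_w(X^N)\big)$ satisfies
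\begin{equation}
\int\Var_\theta(\imath_N)\,dw\le V_N .
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\pi(y)=p_w(y|X^{N-1})$ and
\begin{equation}
\Delta=\imath_N-\imath_{N-1}=\log\frac{p_\theta(X_N)}{\pi(X_N)} .
\end{equation}
The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that a function $F$ of independent variables satisfies $\Var F\le\sum_j\Ex(F-F_j)^2$ whenever $F_j$ does not depend on the $j$-th variable. We apply it given $\theta$, taking for $F_j$ the information density with the $j$-th batch removed. By symmetry, it suffices to prove $N\,\Ex\Delta^2\le V_N$, where expectations now include $\theta\sim w$.

We first bound the upper tail of $\Delta$. Let $N_y$ count the occurrences of $y$ in $X^{N-1}$, and put $a(y)=(N_y+1)/N$. For $p=p_\theta(y)$, the binomial law gives $p\,\Ex_\theta[1/a(y)]\le1$ and $\Ex_\theta\, a(y)\le p+1/N$. Since $\pi(y)=\Ex[p_\theta(y)\mid X^{N-1}]$, Jensen's inequality and expansion of the square yield
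\begin{equation}\label{eq:chi}
\Ex\frac{(\pi(y)-a(y))^2}{a(y)}\le\Ex\frac{(p_\theta(y)-a(y))^2}{a(y)}\le\frac1N .
\end{equation}
For $a>0$, $b\ge0$ and $\lambda\ge2$, we have
\begin{equation}\label{eq:elem}
b\,\mathbf{1}\{b>\lambda a\text{ or }b<a/\lambda\}\le\frac4\lambda\cdot\frac{(b-a)^2}{a},
\end{equation}
because $b-a\ge b/2$ in the first case and $a-b\ge a/2$ in the second.

Take $\lambda=e^{z/2}\ge2$. If $\Delta>z$, then $p_\theta(X_N)>\lambda a(X_N)$ or $\pi(X_N)<a(X_N)/\lambda$. These two events have probabilities
\begin{gather}
\sum_y\Ex\big[p_\theta(y)\mathbf{1}\{p_\theta(y)>\lambda a(y)\}\big],\\
\sum_y\Ex\big[\pi(y)\mathbf{1}\{\pi(y)<a(y)/\lambda\}\big],
\end{gather}
respectively. By \eqref{eq:chi} and \eqref{eq:elem},
\begin{equation}\label{eq:tail}
\Pr(\Delta>z)\le\frac{8K}{N}e^{-z/2},\qquad z\ge2\log2 .
\end{equation}

Next, let $g(z)=z-1+e^{-z}\ge0$. Since $\Ex e^{-\Delta}\le1$, we have $\Ex g(\Delta)\le\Ex\Delta\le C_{N-1}$. We also have $z^2\le(2+z_+)g(z)$. For $z\le0$ this follows from the exponential series. For $z\ge0$, the difference of the two sides is $z-2+(2+z)e^{-z}$, which vanishes at zero and is nondecreasing. As $g(z)\le z$ for $z\ge0$, every $T\ge0$ satisfies
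\begin{equation}
z^2\le(T+2)g(z)+z(z-T)_+ .
\end{equation}
Choose $T=2\log(32K)$. Then \eqref{eq:tail} gives
\begin{align}
\Ex[\Delta(\Delta-T)_+]&=\int_T^\infty(2z-T)\Pr(\Delta>z)\,dz\\
&\le\frac{2T+8}{4N}\le\frac{T+2}{N}.
\end{align}
Thus $N\,\Ex\Delta^2\le(T+2)(1+NC_{N-1})\le V_N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Given $\hat p$, the predictor $Q(y^m|x^n)=\prod_i\hat p(y_i|x^n)$ has regret $mR(\hat p,\theta)$. Hence
\begin{equation}
w\{R(\hat p,\theta)\le r\}\le e^{mr}\int e^{-R_m(Q,\theta)}\,dw,
\end{equation}
and (b) follows from Lemma~\ref{lem:minimax} and \eqref{eq:chain}. Part (a) follows from Lemma~\ref{lem:minimax} and (b), both with $m=1$.

For (c), fix any prior $w$ and take $Q(y^m|x^n)=p_w(y^m|x^n)$. Regarding $Y^m$ as the continuation of $X^n$, we have $\imath=\imath_{n+m}-\imath_n$. The function $\Ex_\theta\,\imath$ is nonnegative, and its mean under $w$ is at most $C_{n,m}$. By Lemma~\ref{lem:var}, the mean of $\Var_\theta(\imath)$ is at most $2(V_n+V_{n+m})$. Put $v=\sqrt{8(V_n+V_{n+m})/\eta}$ and
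\begin{equation}
S=\big\{\theta:\Ex_\theta\,\imath\le(1+\eta)C_{n,m},\ \Var_\theta(\imath)\le v^2\big\}.
\end{equation}
Markov's inequality gives $w(S)\ge\frac{\eta}{1+\eta}-\frac\eta4\ge\frac\eta4$.

Let $L=\lceil e^{(1+\eta)C_{n,m}}\rceil$. For $\theta\in S$,
\begin{equation}
2\,\Ex_\theta(\imath-\log L)_+\le\Ex_\theta|\imath-\Ex_\theta\,\imath|\le v .
\end{equation}
Since $V_N\ge9$, we have $v+3\le4\sqrt{(V_n+V_{n+m})/\eta}$. Lemma~\ref{lem:bin} and \eqref{eq:level} now provide a predictor with
\begin{equation}
w\{R(\hat p,\theta)\le r\}\ge\frac{\eta^2}{8L}\ge\frac{\eta^2}{16}\,e^{-(1+\eta)C_{n,m}} .
\end{equation}
As $w$ was arbitrary, this proves \eqref{eq:direct}.
\end{IEEEproof}

When the capacity follows a power law, the theorem determines the order of the exponent with no further information about the class.

\begin{cor}\label{cor:power}
Consider a sequence of classes on finite alphabets, indexed by $n$. Suppose that the capacities and the number of batches $K$ of the $n$-th class satisfy $nC_n/\log K\to\infty$ and $C_{\lfloor sn\rfloor}/C_n\to s^{-\gamma}$ for all $s>0$, where $\gamma>0$. Then, for $0<\rho<1$, every limit point $c$ of $E_n(\rho C_n)/(nC_n)$ satisfies
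\begin{equation}
0<\max_{s\ge1}\,(s-1)(s^{-\gamma}-\rho)\le c\le\int_1^{\rho^{-1/\gamma}}u^{-\gamma}\,du .
\end{equation}
\end{cor}
\begin{IEEEproof}
The lower bound is \eqref{eq:converse} with $n+m-1=\lfloor sn\rfloor$. For the upper bound, fix $\eta\in(0,1)$ and $s$ with $(1+\eta)s^{-\gamma}<\rho$. Apply part (c) with $N=\lfloor(1-\eta)n\rfloor$ in place of $n$, with $h=n-N$ and $N+m=\lfloor sn\rfloor$. Here $V_N+V_{N+m}=O(nC_n\log K)$, so the square-root term in \eqref{eq:level} is $o(C_n)$. Hence \eqref{eq:level} eventually holds for $r=\rho C_n$. By \eqref{eq:chain} and the monotonicity of $C_j$,
\begin{equation}
C_{N,m}\le(1+o(1))\,nC_n\int_{1-\eta}^su^{-\gamma}\,du .
\end{equation}
It remains to let $\eta\to0$ and $s\to\rho^{-1/\gamma}$.
\end{IEEEproof}

The two constants in the corollary differ. However, each of \eqref{eq:converse} and \eqref{eq:direct} is asymptotically attained by some class. For \eqref{eq:direct}, this is shown in the next section. For \eqref{eq:converse}, we use ramp secret sharing \cite{ramp}.

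\begin{exm}
Fix $n,m\ge1$ and integers $0\le j<b$, and let $q$ be a large prime. A source consists of $b$ polynomials over $\mathbb{F}_q$ of degree less than $n+m$. A batch consists of a uniform point of $\mathbb{F}_q$ and the $b$ values at that point. Under the uniform prior, the values at a new point are still uniform after $n+m-1$ batches. Hence $C_{n+m-1}\ge b\log q-o(1)$ as $q\to\infty$.

Under any prior, some choice of the top $m$ coefficients of the first $b-j$ polynomials has probability at least $q^{-m(b-j)}$. Let the predictor assume this choice and interpolate these polynomials whenever the $n$ training points are distinct. It predicts everything else uniformly. When the choice is right, its regret is at most $r=(j+bn^2/q)\log q$. Therefore
\begin{equation}
E_n(r)\le m(b-j)\log q\le m(C_{n+m-1}-r)+o(1),
\end{equation}
and both inequalities in \eqref{eq:converse} are tight up to $o(1)$.
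\end{exm}

\begin{exm}
The factor $2\log K+9$ in \eqref{eq:V} cannot be replaced by $o(\log K)$. Let $p_\theta$ be uniform on $\{0,\theta\}$, for $1\le\theta\le K-1$. One nonzero batch reveals $\theta$, so $C_{N,m}\le2^{-N}\log K$ for all $N$ and $m$. Suppose that $n=2$ and that a predictor has regret at most $r$ on a nonempty set $S$. Averaging over $S$ and keeping only the training data $(0,0)$ gives $r\ge\frac18\log|S|$. The uniform prior thus shows that $E_2(r)\ge\log(K-1)-8r$. With a factor $o(\log K)$, part (c) with $h=0$, $\eta=1$ and $m$ large would give $E_2(r)\le\frac12\log K+O(1)$ for some $r=o(\log K)$, a contradiction.
\end{exm}

\section{The Exceptional Exponent for IID Sources}

Let $|\mathcal{X}|=k$ and $d=k-1$. Let $\Theta$ be the whole probability simplex, and let the $\ell$ symbols of a batch be i.i.d.\ with law $\theta$. A bar will mark quantities for batches of length one. Let $w_J$ be the Jeffreys prior, that is, the Dirichlet distribution with all parameters $\frac12$, and put $A=\pi^{k/2}/\Gamma(k/2)$.

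We use two known results, both for fixed $k$ and $t\to\infty$. Braess and Sauer \cite{bs} found the minimax next-symbol regret,
\begin{equation}\label{eq:bs}
\bar C_t=(1+o(1))\frac{d}{2t}.
\end{equation}
The Jeffreys mixture $m_t$ on $t$ symbols satisfies \cite{xb}
\begin{equation}\label{eq:xb}
D(\theta^{\otimes t}\|m_t)=\frac d2\log\frac{t}{2\pi e}+\log A+o(1),
\end{equation}
uniformly on $\Theta_\tau=\{\theta:\min_i\theta_i\ge\tau\}$ for each $\tau>0$.

\begin{thm}\label{thm:iid}
Let $0<\rho<1$ and let $\ell=\ell(n)$ be arbitrary. For every $k\ge2$,
\begin{equation}\label{eq:jeffreys}
\limsup_{n\to\infty}\,\sup_{\hat p}\,w_J\{R(\hat p,\theta)\le\rho C_n\}\le\rho^{d/2}.
\end{equation}
Moreover, every limit point of $E_n(\rho C_n)$ as $n\to\infty$ lies between
\begin{equation}\label{eq:iid}
\frac d2\log\frac1\rho\qquad\text{and}\qquad\frac d2\log\frac1\rho+o(d),
\end{equation}
where $o(d)$ refers to $k\to\infty$ with $\rho$ fixed.
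\end{thm}
\begin{IEEEproof}
We first reduce to single symbols. Using a next-symbol predictor independently $\ell$ times multiplies its regret by $\ell$. Conversely, a batch predictor $\hat p$ yields the next-symbol predictor
\begin{equation}
\bar p(\cdot|x^n,y^{\ell-1})=\frac1\ell\sum_{j=1}^{\ell}\hat p(\cdot|x^n,y^{j-1}),
\end{equation}
where $y^{j-1}$ now denotes the first $j-1$ symbols of a batch. It uses $(n+1)\ell-1$ symbols, and by convexity and the chain rule its regret is at most $R(\hat p,\theta)/\ell$. Hence $\ell\bar C_{(n+1)\ell-1}\le C_n\le\ell\bar C_{n\ell}$, so that $C_n=(1+o(1))d/(2n)$ by \eqref{eq:bs}. We also obtain $E_n(r)\le\bar E_{n\ell}(r/\ell)$.

To prove \eqref{eq:jeffreys}, we use a volume argument in the spirit of Shannon's lower bound in rate-distortion theory. The map $\theta\mapsto2\sqrt\theta$ carries $A\,w_J$ to surface measure on the positive part of the sphere of radius two. For a distribution $a$, let $\delta=\|2\sqrt\theta-2\sqrt a\|$. We always have $D(\theta\|a)\ge\delta^2/4$. For each $\epsilon\in(0,1)$, Taylor's theorem gives $D(\theta\|a)\ge(1-\epsilon)\delta^2/2$ for all $\theta\in\Theta_\tau$ and all sufficiently small $\delta$. The integral of $e^{-\lambda(1-\epsilon)\delta^2/2}$ over the whole sphere does not depend on $a$, and it is asymptotic to $(2\pi/(\lambda(1-\epsilon)))^{d/2}$ as $\lambda\to\infty$. The remaining values of $\delta$ contribute exponentially little. Therefore
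\begin{equation}\label{eq:volume}
\sup_a\int_{\Theta_\tau}e^{-\lambda D(\theta\|a)}\,dw_J\le\frac{1+o(1)}{A}\left(\frac{2\pi}{\lambda}\right)^{d/2}.
\end{equation}

Take $t=(n+1)\ell-1$ and $\lambda=t/\rho$, and let $S$ be the set of $\theta\in\Theta_\tau$ with $R(\hat p,\theta)\le\rho C_n$. On $S$ we have $\lambda\bar R(\bar p,\theta)\le d/2+o(1)$. Jensen's inequality and \eqref{eq:xb} give, uniformly in $\hat p$ and $\theta\in S$,
\begin{align}
\sum_{z\in\mathcal{X}^t}m_t(z)\,&e^{-\lambda D(\theta\|\bar p(\cdot|z))}\notag\\
&\ge\exp\big\{-D(\theta^{\otimes t}\|m_t)-\lambda\bar R(\bar p,\theta)\big\}\\
&\ge\frac{1-o(1)}{A}\left(\frac{2\pi}{t}\right)^{d/2}.
\end{align}
Integrating over $S$ and using \eqref{eq:volume}, we get $w_J(S)\le(1+o(1))\rho^{d/2}$. Letting $\tau\to0$ proves \eqref{eq:jeffreys}, and with it the lower bound in \eqref{eq:iid}.

For the upper bound, put $t=n\ell$ and fix $\eta\in(0,1)$. Apply Theorem~\ref{thm:main}(c) to single symbols, with $N=\lfloor(1-\eta)t\rfloor$ in place of $n$, with $h=t-N$ and $N+m=\lceil(1+\eta)^2t/\rho\rceil$. By \eqref{eq:bs}, $V_N$ and $V_{N+m}$ tend to $(2\log k+9)(1+d/2)$. The right side of \eqref{eq:level}, multiplied by $t$, therefore tends to
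\begin{equation}
\frac{\rho d}{2(1+\eta)}+O_\eta\big(\sqrt{k\log k}\big).
\end{equation}
For large $k$ this is less than $\rho d/2$, so \eqref{eq:level} eventually holds with $r=\rho C_n/\ell$. By \eqref{eq:direct}, \eqref{eq:chain} and \eqref{eq:bs},
\begin{multline}
\limsup_{n\to\infty}E_n(\rho C_n)\\
\le(1+\eta)\frac d2\log\frac{(1+\eta)^2}{(1-\eta)\rho}+2\log\frac4\eta .
\end{multline}
Divide by $d$, let $k\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

For example, a predictor can halve the minimax batch regret only on a set of asymptotic Jeffreys probability at most $2^{-(k-1)/2}$. No sequence of priors improves this exponent to first order in $k$.

\section{Extension to R\'enyi Regrets and Sibson Capacities}

For $\alpha\in(0,\infty)$ with $\alpha\ne1$, the batch $\alpha$-regret of \cite{bg25}, taken over $m$ test batches, is
\begin{equation}
R_{\alpha,m}(Q,\theta)=\frac{1}{\alpha-1}\log\Ex_\theta\!\left[\left(\frac{p_\theta(Y^m)}{Q(Y^m|X^n)}\right)^{\alpha-1}\right].
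\end{equation}
We write $R_\alpha=R_{\alpha,1}$. The conditional Sibson information used in \cite{bg25} is
\begin{equation}
I_{\alpha,m}^w=\inf_Q\frac1{\alpha-1}\log\int e^{(\alpha-1)R_{\alpha,m}(Q,\theta)}\,dw,
\end{equation}
and we put $C^{(\alpha)}_{n,m}=\sup_wI^w_{\alpha,m}$. These capacities also bound the regret for most sources. In addition, they give a form of Theorem~\ref{thm:main}(c) that does not involve the alphabet size.

\begin{thm}\label{thm:renyi}
For every class on a finite or countable alphabet, the following hold.

(a) We have $\min_Q\sup_\theta R_{\alpha,m}(Q,\theta)=C^{(\alpha)}_{n,m}$.

(b) With $\beta=\min\{\alpha,\,1+(\alpha-1)/m\}$,
\begin{equation}
\inf_w\sup_{\hat p}\,w\{R_\alpha(\hat p,\theta)\le r\}\le\exp\big\{mr-C^{(\beta)}_{n,m}\big\}.
\end{equation}
The bound holds for any prior that attains $C^{(\beta)}_{n,m}<\infty$.

(c) If $\alpha>1$, $h\ge0$ is an integer, $0<\eta\le1$ and
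\begin{equation}
r\ge(1+\eta)\left(C_{n+m}+\frac{3+1/(\alpha-1)}{h+1}\right),
\end{equation}
then $E_{n+h}(r)\le C^{(\alpha)}_{n,m}+\log(4/\eta)$.
\end{thm}
\begin{IEEEproof}
We repeat the proof of Lemma~\ref{lem:minimax} with $G=e^{-R_{\alpha,m}}$. This is the power mean of order $1-\alpha<1$ of $Q(Y^m|X^n)/p_\theta(Y^m)$. It is nondecreasing in $Q$, and it is concave by the reverse Minkowski inequality. It is upper semicontinuous because $R_{\alpha,m}$ is a R\'enyi divergence between joint laws, which is weakly lower semicontinuous for every positive order \cite{veh}. Thus \eqref{eq:fan} holds.

Next, $e^{-I^w_{\alpha,m}}$ is the supremum over $Q$ of the power mean of order $1-\alpha$ of $G(Q,\theta)$ under $w$. This mean lies between the infimum and the arithmetic mean. So \eqref{eq:jensen} holds with $I^w_{\alpha,m}$, which proves (a) and
\begin{equation}\label{eq:moment-alpha}
\inf_w\sup_Q\int e^{-R_{\alpha,m}(Q,\theta)}\,dw=e^{-C},\qquad C=C^{(\alpha)}_{n,m}.
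\end{equation}
If $w^*$ attains $C<\infty$, a minimax $Q^*$ again has $G(Q^*,\theta)=e^{-C}$ almost surely. As in \eqref{eq:perturb}, the power mean of $(1-t)e^{-C}+tG(Q,\theta)$ under $w^*$ is at most $e^{-C}$. Its derivative at $t=0$ is $\int G(Q,\theta)\,dw^*-e^{-C}$, so $w^*$ attains \eqref{eq:moment-alpha}.

For (b), take $Q(y^m|x^n)=\prod_i\hat p(y_i|x^n)$, and let $D_\beta$ denote the R\'enyi divergence of order $\beta$ of $p_\theta$ from $\hat p(\cdot|X^n)$. Then
\begin{align}
R_{\beta,m}(Q,\theta)&=\frac1{\beta-1}\log\Ex_\theta\, e^{m(\beta-1)D_\beta}\\
&\le mR_\alpha(\hat p,\theta).
\end{align}
For $\alpha>1$, the inequality holds because $m(\beta-1)=\alpha-1$ and $D_\beta\le D_\alpha$. For $\alpha<1$ we have $\beta=\alpha$, and it follows from $\Ex Z^m\ge(\Ex Z)^m$ with $Z=e^{(\alpha-1)D_\alpha}$. Markov's inequality and \eqref{eq:moment-alpha} at order $\beta$ now give (b).

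For (c), we may assume that $C<\infty$. Let $Q$ be minimax for $R_{\alpha,m}$, and let $L=\lceil e^{C}\rceil$. Then $\Ex_\theta\,e^{(\alpha-1)(\imath-\log L)}\le1$ for every $\theta$. Since $2z_+\le e^{(\alpha-1)z}/(\alpha-1)$, Lemma~\ref{lem:bin} applies with $S=\Theta$ and $v=1/(\alpha-1)$. Under every prior, it gives a predictor whose regret is at most $r$ with probability at least $\eta e^{-C}/4$.
\end{IEEEproof}

\begin{thebibliography}{19}

\bibitem{gallager}
R.~G. Gallager, ``Source coding with side information and universal coding,'' MIT, Tech. Rep. LIDS-P-937, 1979.

\bibitem{rissanen}
J.~Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.

\bibitem{mf}
N.~Merhav and M.~Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~3, 1995.

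\bibitem{bg24}
M.~Bondaschi and M.~Gastpar, ``Batch universal prediction,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2402.03901.

\bibitem{bg25}
M.~Bondaschi and M.~Gastpar, ``The conditional regret-capacity theorem for batch universal prediction,'' arXiv:2508.10282, 2025.

\bibitem{komaki}
F.~Komaki, ``Bayesian predictive densities based on latent information priors,'' \emph{J. Statist. Plann. Inference}, vol.~141, 2011.

\bibitem{ff}
Y.~Fogel and M.~Feder, ``Universal batch learning with log-loss,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{bg26}
M.~Bondaschi and M.~Gastpar, ``Batch universal prediction via conditional additive smoothing,'' arXiv:2610.41859, 2026.

\bibitem{vf}
S.~Vituri and M.~Feder, ``Misspecified universal learning,'' arXiv:2605.10282, 2026.

\bibitem{bh}
A.~Barron and N.~Hengartner, ``Information theory and superefficiency,'' \emph{Ann. Statist.}, vol.~26, no.~5, 1998.

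\bibitem{wz}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, 1976.

\bibitem{la}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021.

\bibitem{yb}
Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, no.~5, 1999.

\bibitem{veh}
T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.

\bibitem{fan}
K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, 1953.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{ramp}
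G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.

\bibitem{bs}
D.~Braess and T.~Sauer, ``Bernstein polynomials and learning theory,'' \emph{J. Approx. Theory}, vol.~128, no.~2, 2004.

\bibitem{xb}
Q.~Xie and A.~R. Barron, ``Minimax redundancy for the class of memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, 1997.

\end{thebibliography}

\end{document}
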